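# Strategic A/B/n Testing: Which Invariant Tests of Gaussian Means Can a Bandit Beat at Every Minor Effect?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit strategies have been proposed as a way to detect minor treatment effects with more power than classical tests of the same size. We determine exactly when such a uniform gain is possible. Consider $K$ Gaussian arms with a common known variance, and any shift-invariant test of equal means, of size $\alpha\in(0,1)$, on a fixed allocation that uses every arm. Fix any bound $R$ on the effects, measured in standard errors. Suppose the test is not a $z$-test between two equally large pools of arms. Then, in large samples, a randomized two-stage bandit strategy has exactly the same size, saves a fixed fraction of the subjects, and has strictly higher power at every nonzero effect up to $R$. With three or more arms the pooled $z$-tests are dominated too, so **every such test is inadmissible against bounded effects**. With two arms, only the balanced $z$-tests survive.

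The bound $R$ cannot be removed. If the acceptance region is compact and convex and no arm receives more than half of the subjects, no strategy dominates the test over all effects. For the balanced $\chi^2$ test with an odd number of arms, the largest uniform saving has exact order $1/R$, and an explicit strategy attains this order.

## 1 Introduction

**Background and Motivation.** Online experiments often look for effects no larger than a few standard errors. Zhang et al. [1], building on the strategic central limit theorem [2, 3], proposed to detect such minor effects by letting a two-armed bandit (TAB) steer the test statistic. The idea is attractive because it asks for no trade-off: the type I error stays controlled while power rises at every effect. Their optimality theorem compares the TAB rule only with other sign-switching rules. It does not decide whether a bandit can uniformly improve on a classical test.

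**Goal.** Let $\mu_1,\dots,\mu_K$ be the mean outcomes of $K\ge2$ arms, and consider
$$
\mathcal H_0:\ \mu_1=\dots=\mu_K,\qquad \mathcal H_1:\ \text{the means are not all equal}.
$$
Given a test on a fixed allocation, we ask whether some bandit strategy, with no more subjects and no larger size, is more powerful at all minor effects simultaneously. The strategy may choose the arm of each subject.

**Challenge.** Two features make this harder than improving power at a chosen alternative.

- **Minor effects cannot be learned.** An allocation that helps at one effect vector hurts at another. Effects of order $n^{-1/2}$ cannot be estimated consistently on that scale, so the strategy will often choose wrongly.
- **There is no slack.** The benchmark may be the best test for its design. Its size must be matched exactly, and the comparison includes effects arbitrarily close to zero.

**Contributions.** We work with Gaussian arms of common known variance and shift-invariant benchmarks of size $\alpha\in(0,1)$.

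- **Methodologically**, we use the TAB principle of preserving the null law to choose the *allocation*. This gives two explicit strategies, one for pooled $z$-tests and one for the $\chi^2$ test.
- **Theoretically**, we characterize the tests that can be beaten on a bounded set of effects in large samples (Theorem 4.1). With $K\ge3$, all of them can. We show that the usual omnibus tests cannot be beaten over unbounded effects when no arm has more than half of the sample (Theorem 4.2). We also find the order of the best saving for the balanced $\chi^2$ test with odd $K$ (Theorem 4.3). Section 5 treats Dunnett's one-sided test, the ANOVA $F$-test and non-Gaussian outcomes.

## 2 Preliminaries and Related Work

### 2.1 A/B/n testing with a fixed design

**Model.** Subject $i$ receives arm $A_i$ and yields $Y_i\sim N(\mu_{A_i},1)$. Write
$$
\mu=m\mathbf 1+h/\sqrt n,\qquad h\in H=\Big\{h\in\mathbb R^K:\sum_jh_j=0\Big\},
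$$
where the baseline $m$ is unknown. An allocation $t\in(0,\infty)^K$ gives $nt_j$ subjects to arm $j$. With $X_j=\sqrt n\,\bar Y_j$, set
$$
I_t=\operatorname{diag}(t)-\frac{tt^\top}{|t|_1},\qquad S=I_tX\sim N(I_th,I_t).
$$
The score $S$ lies in $H$, and $I_t$ is positive definite on $H$.

**Fixed-design tests.** Fix an allocation $w$ with positive rational entries and $|w|_1=1$. Throughout, $n$ ranges over the integers for which $nw/2$ has integer entries. Effects are measured in standard errors by $\|h\|=(h^\top I_wh)^{1/2}$.

A *fixed-design test* is any rule on the data of design $w$ that is unchanged when a constant is added to all outcomes. It may be randomized or depend on the order of the data. By sufficiency, its power $\beta_\phi(h)$ is that of a function $\phi:H\to[0,1]$ of $S$. We hold $\phi$ fixed as $n$ varies and assume $\alpha=\beta_\phi(0)\in(0,1)$.

A *balanced split* is a vector $\vartheta\in\{\pm1\}^K$ with $w\cdot\vartheta=0$. It divides the arms into two pools of equal total size. A *pooled $z$-test* is a test that, almost everywhere, rejects exactly when
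$$
Z_\vartheta=\vartheta\cdot S=n^{-1/2}\sum_i\vartheta_{A_i}Y_i\notin(z_1,z_2)
$$
for some balanced split. One endpoint may be infinite. For $K=2$, these are the one-sided and two-sided $z$-tests with equal allocation.

**Earlier comparisons.** Three lines of work are closest to ours.

1. **Classical admissibility.** Birnbaum [4] and Stein [5] proved admissibility of convex acceptance regions for a given design. Kiefer [6] showed that randomizing the design can raise the power of the analysis of variance near the null. Farrell [7] studied balanced designs among randomized designs at distant alternatives. Brown, Cohen and Strawderman [8] allowed sequential stopping with a single population.
2. **Adaptive testing.** Armstrong [9] showed that adaptivity does not improve the first-order efficiency bound for one average treatment effect. Hirano and Porter [10] derived Gaussian limit experiments for batched bandits. Power-oriented allocations and valid multi-armed tests appear in [11, 12, 13].
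3. **Best-arm identification.** Imbens, Qin and Wager [14] proved that, with at least three Gaussian arms, batched elimination beats uniform allocation in the error exponent at fixed means.

**Note.** Kiefer's comparison concerns a neighborhood of the null, and [14] concerns large deviations for a selection problem. We compare exact power functions, for every fixed-design test, on an arbitrarily large bounded set. We know of no earlier result of this kind.

### 2.2 Bandit framework

A *strategy* assigns at most $n$ subjects one at a time, using past outcomes and external randomization, and then accepts or rejects. It need not be invariant. It *dominates $\phi$ up to $R$* if, for every $m$, its size is at most $\alpha$ and its power is at least $\beta_\phi(h)$ for $0<\|h\|\le R$, with strictly higher power somewhere. If no strategy does so, $\phi$ is *admissible up to $R$*.

The TAB statistic of [1, 3] multiplies each new increment by the sign of the running statistic. The following elementary fact, an exact Gaussian counterpart of [9], limits what signs can achieve.

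**Lemma 2.1.** *Fix $m$ and $\vartheta\in\{\pm1\}^K$. Along the line $\mu=m\mathbf 1+\delta\vartheta/\sqrt n$, the power of any strategy equals the power of a test based on one $N(\delta,1)$ observation.*

**Remark 2.2.** For $K=2$, the Neyman–Pearson lemma now shows that no strategy of size at most $\alpha$ is more powerful than the balanced one-sided $z$-test at any positive effect. In this model, a TAB test, permuted or not, can exceed the $z$-test only by having a larger size.

## 3 Method

### 3.1 Two-stage bandit process

Run half of the classical experiment, with allocation $w/2$, and compute its score $S_0$. Using $S_0$ and external randomization, choose a final allocation $t$ from a finite set of vectors with $t>w/2$ coordinatewise. Collect the remaining subjects, compute the score $S$ of all the data, and reject with a probability $\psi$ depending on $(S_0,t,S)$ and the randomization.

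**Lemma 3.1.** *Given $S_0$ and $t$, the increment $S-S_0$ has law $N\big((I_t-I_{w/2})h,\ I_t-I_{w/2}\big)$, which is nondegenerate on $H$. The power is therefore*
$$
\beta(h)=\mathbb E_0[\psi L_h(S,t)],\qquad L_h(x,t)=\exp\big(h\cdot x-\tfrac12h^\top I_th\big).\tag{1}
$$

**Rounding.** To realize a mean of $a\notin\mathbb N$ observations exactly, average $\lceil a\rceil$ observations and add independent centered Gaussian noise of variance $1/a-1/\lceil a\rceil$. This costs at most $K$ extra subjects per stage.

**Source of the gain.** Near a rejection boundary with normal $\nu$, a further subject on arm $j$ adds information across the boundary in proportion to $(\nu_j-w\cdot\nu)^2$. These numbers are equal for all arms only when $\nu$ comes from a balanced split. Near any other boundary point, some arm is more useful than the rest. Valuing a measurement in this way is the knowledge-gradient idea [15]. The work lies in turning it into a gain at all effects at once.

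### 3.2 Explicit strategies

The first strategy moves a fraction $\tau$ of the subjects between two arms of the same pool, according to a TAB-type sign rule. Like the pooled statistic of [12], its statistic has a null law that does not depend on the allocation.

**Algorithm 1** (pooled $z$-test, $K\ge3$). *Input:* $\vartheta$, $(z_1,z_2)$, and $0<\tau<\min_jw_j/2$ with $n\tau$ an integer.

1. Run allocation $w/2$. Let $Z_0=n^{-1/2}\sum_i\vartheta_{A_i}Y_i$ over these subjects.
2. Draw a pair $j<k$ with $\vartheta_j=\vartheta_k$ uniformly. Let $D=\vartheta_j(X_j-X_k)$.
3. Let $g(z)=\operatorname{sgn}\big(z-(z_1+z_2)/4\big)$ and $\chi=g(Z_0)\operatorname{sgn}D$. Run the further allocation $w/2+\tau\chi(e_j-e_k)$.
4. Reject if $n^{-1/2}\sum_{i\le n}\vartheta_{A_i}Y_i\notin(z_1,z_2)$.

The second strategy replaces the sign of the running statistic by its direction. Let $c^2$ be the $(1-\alpha)$-quantile of $\chi^2_{K-1}$, and let $\gamma=K/\sqrt{K^2-1}$.

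**Algorithm 2** (balanced $\chi^2$ test, $K\ge3$ odd). *Input:* a budget $N$ and $\epsilon\in(0,1)$.

1. Give $(1-\epsilon)N/K$ subjects to each arm. Set $Z_0=(1-\epsilon)\sqrt{N/K}\,(\bar Y_j-\bar Y)_{j\le K}$ and $u=Z_0/|Z_0|$.
2. Give $\epsilon N|u_j|/|u|_1$ new subjects to arm $j$, and let $\bar Y_j'$ be their mean.
3. Let $\xi$ be $\gamma\epsilon\sqrt{N/K}\sum_ju_j\bar Y'_j$ plus centered Gaussian noise that brings its conditional variance up to $\epsilon$.
4. Draw an independent $Q\sim\chi^2_{K-2}$. Reject if $(|Z_0|+\xi)^2+\epsilon Q>c^2$.

Step 3 is possible because the variance before adding noise is $\epsilon\gamma^2|u|_1^2/K\le\epsilon$. Indeed, if the unit vector $u\in H$ has $k$ positive entries, Cauchy–Schwarz gives $|u|_1^2\le4k(K-k)/K$, and this is at most $(K^2-1)/K$ for odd $K$. Under $\mathcal H_0$, the final statistic is exactly $\chi^2_{K-1}$.

## 4 Theoretical Properties

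All three theorems concern the Gaussian model of Section 2.1.

**Theorem 4.1.** *Let $\phi$ be a fixed-design test of size $\alpha\in(0,1)$, and let $0<R<\infty$.*

*(i) (**Strict improvement with fewer subjects.**) Suppose $\phi$ is not a pooled $z$-test. There are $\eta,\kappa>0$ such that, for all large $n$, a two-stage strategy with at most $(1-\eta)n$ subjects satisfies*
$$
\beta(0)=\alpha,\qquad \nabla\beta(0)=\nabla\beta_\phi(0),\qquad \beta(h)\ge\beta_\phi(h)+\kappa\|h\|^2\quad\text{for }\|h\|\le R .
$$
*Its power function $\beta$ does not depend on $m$ or $n$.*

*(ii) (**Pooled tests with three or more arms.**) Suppose $\phi$ is a pooled $z$-test and $K\ge3$. For all sufficiently small $\tau>0$, Algorithm 1 has size $\alpha$ and power at least $\beta_\phi$ on $\|h\|\le R$. On this set its power is strictly higher unless $h$ is constant on each pool.*

*(iii) (**The obstruction.**) Suppose $\phi$ is a pooled $z$-test. For every $n$, any strategy of size at most $\alpha$ whose power is at least $\beta_\phi$ on $0<\|h\|\le R$ has power exactly $\beta_\phi$ at all effects that are constant on each pool.*

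*Consequently, $\phi$ is admissible up to $R$ for all large $n$ if $K=2$ and $\phi$ is a $z$-test with equal allocation. In every other case, it is inadmissible up to $R$ for all large $n$.*

The radius $R$ is arbitrary, but the strategy depends on it. This cannot be avoided.

**Theorem 4.2.** *Suppose $\max_jw_j\le1/2$, and $\phi$ accepts exactly when $S$ lies in a compact convex set $\mathcal A\subset H$. For every $n$, a strategy of size at most $\alpha$ whose power is at least $\beta_\phi$ at every alternative has the same power function as $\phi$.*

For the balanced $\chi^2$ test, we can quantify the passage from Theorem 4.1 to Theorem 4.2. Let $\eta^*(R)$ be the supremum of all $\eta$ with the following property: for all large $n$, some strategy with at most $(1-\eta)n$ subjects has size at most $\alpha$ and is at least as powerful as this test on $0<\|h\|\le R$.

**Theorem 4.3.** *Let $w=\mathbf 1/K$. For every $K\ge2$ and $R>0$, we have $\eta^*(R)\le2c/R$. If $K\ge3$ is odd, there are $\kappa_0,\kappa_1>0$, depending only on $K$ and $\alpha$, such that*
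$$
\frac{\kappa_1}{R}\le\eta^*(R)\le\frac{2c}{R}\qquad\text{for all }R\ge1 .
$$
*Specifically, Algorithm 2 with $\epsilon=\kappa_0/R$ and $N=(1-\kappa_1/R)n$ has size $\alpha$ and strictly higher power on $0<\|h\|\le R$.*

**Remark 4.4.** The $\chi^2$ test, Tukey's range test and the two-sided Dunnett test have compact convex acceptance regions. With $K\ge3$ and equal allocation, each is dominated on every bounded set of effects in large samples, yet none is dominated on the whole space. Restricting attention to minor effects is thus exactly what makes a uniform gain possible.

## 5 Applications

The hypothesis in [1] is one-sided, and in practice the variance is unknown and the outcomes are not Gaussian. Theorem 4.1 extends in each of these directions.

**Corollary 5.1 (One-sided null).** *Let $K\ge3$, let arm 1 be the control, and test $\mu_j\le\mu_1$ for all $j$. Let $\phi$ be Dunnett's one-sided test [16], which rejects for large values of $\max_{j\ge2}(X_j-X_1)/\sqrt{1/w_j+1/w_1}$. For every finite $R$ and all large $n$, a two-stage strategy with at most $n$ subjects has level $\alpha$ on the entire one-sided null and strictly higher power at every alternative with $\|h\|\le R$.*

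**Corollary 5.2 (ANOVA).** *Let $K\ge3$, let the Gaussian arms have a common unknown variance $\sigma^2$, and write $\mu=m\mathbf 1+\sigma h/\sqrt n$. For every finite $R$ there is $\eta>0$ with the following property. For all large $n$, a two-stage strategy with at most $(1-\eta)n$ subjects has size exactly $\alpha$ and strictly higher power than the one-way $F$-test on design $w$, for all $m$, all $\sigma$ and all $0<\|h\|\le R$.*

**Corollary 5.3 (Non-Gaussian outcomes).** *Suppose the outcomes are independent, and those of arm $j$ are identically distributed with mean $m+\sigma h_j/\sqrt n$, variance tending to an unknown $\sigma^2>0$, and third absolute central moments bounded in $n$. The strategy of Theorem 4.1(i) has a version that saves a fixed fraction of the subjects and whose rejection probability tends to $\beta(h)$.*

The outcomes in Corollary 5.3 may be residuals from a fixed covariate adjustment such as CUPED [17].

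## 6 Conclusion and Future Works

In the Gaussian model, the hope that a bandit can uniformly increase power against minor effects fails for the balanced two-arm $z$-test. In large samples it holds for every other invariant fixed-design test, and in particular for all such tests with three or more arms.

Theorem 4.1(i) is an existence result, our strategies use external randomization, and we report no numerical values for the savings. Computing the best strategy at practical values of $R$ remains open. So do the order of $\eta^*(R)$ for even $K\ge4$ and the admissibility of the $F$-test over unbounded effects.

## Appendix A: Proofs

Gradients, densities and integrals on $H$ refer to its Euclidean structure, and $d=K-1$.

### A.1 Proofs of Lemmas 2.1 and 3.1

*Lemma 2.1.* Add ignored subjects so that exactly $n$ are used. Given the past and $A_i$, the variable $\vartheta_{A_i}(Y_i-m)$ is $N(\delta/\sqrt n,1)$. Hence $Z=n^{-1/2}\sum_i\vartheta_{A_i}(Y_i-m)$ is $N(\delta,1)$. The likelihood ratio against $\delta=0$ is $e^{\delta Z-\delta^2/2}$, so $Z$ is sufficient. ∎

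*Lemma 3.1.* First fix $t$, and put $s=w/2$. With $U_j=n^{-1/2}\sum_{A_i=j}Y_i$, we have $S=B_tU$, where $B_t=\mathrm{Id}-t\mathbf 1^\top/|t|_1$. Since $\mathbf 1^\top I_s=0$,
$$
\operatorname{Cov}(S,S_0)=B_t\operatorname{diag}(s)B_s^\top=B_tI_s=I_s .
$$
Thus $S-S_0$ is independent of $S_0$ and has the stated law. This conditional law is unchanged when $t$ is chosen using $S_0$.

The identity $h^\top I_th=\min_a\sum_jt_j(h_j-a)^2$ gives $I_t-I_s\succeq I_{t-s}$, which proves nondegeneracy. Multiplying the likelihood ratios of $S_0$ and $S-S_0$ gives (1). ∎

### A.2 Proof of Theorem 4.1(i)

We show that if no improvement exists, then $\phi$ is a pooled $z$-test. The first step is a separation argument of the kind used in complete class theorems [18].

**Step 1: separation.** Let $\mathcal B$ be the set of power functions of the strategies in Section 3.1 whose final allocations all satisfy $|t|_1<1$. It is convex, because two such strategies can be mixed by a coin toss.

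Let $\mathbb D=[0,R]\times\{u\in H:\|u\|=1\}$. For a smooth function $g$ on $H$, define $\mathcal Rg\in C(\mathbb D)$ by
$$
\mathcal Rg(r,u)=\int_0^1(1-y)\,u^\top\nabla^2g(yru)\,u\,dy .
$$
Then $g(ru)=g(0)+ru\cdot\nabla g(0)+r^2\mathcal Rg(r,u)$. Consider the convex set
$$
\mathcal G=\big\{(\Delta(0),\nabla\Delta(0),g):\ \Delta=\beta-\beta_\phi,\ \beta\in\mathcal B,\ g\in C(\mathbb D),\ g<\mathcal R\Delta\big\}.
$$
If $0\in\mathcal G$, the claim follows. Indeed, $\mathcal R\Delta$ then has a positive minimum $\kappa$. The finitely many allocations satisfy $|t|_1\le1-2\eta$ for some $\eta>0$, and rounding costs at most $K\le\eta n$ subjects for large $n$.

Suppose that $0\notin\mathcal G$. For fixed $t$, the vectors $(\beta(0),\nabla\beta(0))=\mathbb E_0[\psi\,(1,S)]$ include zero and span $\mathbb R\times H$. They therefore contain the vertices of a full-dimensional simplex. The corresponding functions $\mathcal R\Delta$ are bounded below, so $\mathcal G$ has nonempty interior.

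By the Hahn–Banach and Riesz theorems, some nonzero triple $(a,b,\pi)$, with $\pi$ a finite signed measure on $\mathbb D$, defines a functional that is nonpositive on $\mathcal G$. Since $g$ may be decreased at will, $\pi\ge0$. Letting $g\uparrow\mathcal R\Delta$ gives
$$
\Lambda(\beta)\le\Lambda(\beta_\phi)\quad(\beta\in\mathcal B),\qquad\text{where }\ \Lambda(g)=a\,g(0)+b\cdot\nabla g(0)+\int\mathcal Rg\,d\pi .\tag{2}
$$

**Step 2: the Lagrangian.** Let $f(x,t)=\Lambda\big(h\mapsto L_h(x,t)\big)$, and write $f(x)=f(x,w)$. This function is real analytic in $x$ and smooth in $t$. It and each of its derivatives are bounded by $Ce^{C|x|}$, locally uniformly in $t$. By (1),
$$
\Lambda(\beta)=\mathbb E_0[\psi f(S,t)].
$$
Moreover,
$$
\nabla^2f(x)=\int uu^\top L_{ru}(x,w)\,d\pi(r,u)\succeq0,
$$
so $f$ is convex. It is not identically zero: its Hessian is nonzero if $\pi\ne0$, and $f(x)=a+b\cdot x$ if $\pi=0$.

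**Step 3: the design $w$ is optimal after every first stage.** Let $V(x,t)=\mathbb E f^+(x+\xi,t)$, where $\xi\sim N(0,I_t-I_{w/2})$. Consider the strategy that chooses $t$ when $S_0$ lies in a Borel set $O$, chooses $t'$ otherwise, and rejects when $f$ is positive at the final score and allocation. By (2),
$$
\mathbb E_0\big[V(S_0,t)1_O+V(S_0,t')1_{O^c}\big]\le\mathbb E_0[\phi(S)f(S)]\le\mathbb E_0V(S_0,w).\tag{3}
$$
Dominated convergence extends (3) to $|t|_1=|t'|_1=1$.

Taking $t=t'=w$ gives $\mathbb E_0[\phi f]=\mathbb E_0f^+$. The zero set $\Gamma$ of $f$ has measure zero by analyticity, so $\phi=1\{f>0\}$ almost everywhere. Since $0<\alpha<1$, the function $f$ takes both signs. Convexity then gives $\nabla f\ne0$ on $\Gamma$. Thus $\Gamma$ is a nonempty smooth hypersurface bounding the convex set $\{f<0\}$.

Next take $t'=w$ and $O=\{x:V(x,t)>V(x,w)\}$. By (3), this open set is null, hence empty. Therefore
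$$
V(x,t)\le V(x,w)\qquad\text{for all }x\in H\text{ and all }t>w/2\text{ with }|t|_1=1.\tag{4}
$$

**Step 4: a boundary identity.** Fix arms $j\ne k$, and let $t_\delta=w+\delta(e_j-e_k)$. Direct differentiation gives
$$
J:=\partial_\delta I_{t_\delta}\big|_{\delta=0}=(e_j-w)(e_j-w)^\top-(e_k-w)(e_k-w)^\top .
$$
Let $p_\delta$ be the density of $N(0,I_{t_\delta}-I_{w/2})$, write $p=p_0$, and set
$$
W(x,\delta)=\int_{\{f>0\}}f(y,t_\delta)\,p_\delta(y-x)\,dy .
$$
By (4), $W(x,\delta)\le V(x,t_\delta)\le V(x,w)=W(x,0)$ for small $\delta$ of either sign. Hence $\partial_\delta W(x,0)=0$.

At $\delta=0$ we have $\partial_\delta p_\delta=\frac12\operatorname{tr}(J\nabla^2p)$. We also have $\partial_\delta f(\cdot,t_\delta)=-\frac12\operatorname{tr}(J\nabla^2f)$, because each $L_h$ satisfies this equation. The divergence theorem and $f|_\Gamma=0$ give
$$
0=\int_{\{f>0\}}\operatorname{div}\big(fJ\nabla p-pJ\nabla f\big)\,dy=\int_\Gamma p(y-x)\,\frac{\nabla f(y)^\top J\,\nabla f(y)}{|\nabla f(y)|}\,d\sigma(y).\tag{5}
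$$
Here $p$ is evaluated at $y-x$, and $\sigma$ is surface measure, or counting measure if $d=1$. There is no contribution from infinity: $p$ has Gaussian decay, $f$ and its derivatives grow at most exponentially, and the area of a convex boundary inside a ball grows polynomially with the radius.

Identity (5) holds for every $x$. It says that the signed measure $p(y)\,\nabla f^\top J\nabla f\,|\nabla f|^{-1}d\sigma(y)$ has zero Laplace transform. This measure therefore vanishes, and by continuity $\nabla f^\top J\nabla f=0$ everywhere on $\Gamma$.

**Step 5: rigidity.** Since $j$ and $k$ were arbitrary, at each point of $\Gamma$ the vector $\nu=\nabla f$ has $|\nu_j-w\cdot\nu|$ independent of $j$. The common value $\lambda$ is positive, since $\nu\in H\setminus\{0\}$. Thus
$$
\nu=\lambda\vartheta+(w\cdot\nu)\mathbf 1\qquad\text{for some }\vartheta\in\{\pm1\}^K,
$$
and taking the inner product with $w$ gives $w\cdot\vartheta=0$.

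The unit normal of $\Gamma$ is continuous and takes finitely many values, so it is locally constant. Hence $f$ vanishes on an open piece of a hyperplane $\{x\in H:\vartheta\cdot x=z\}$, and by analyticity on the whole hyperplane. A finite convex function that is constant on a line is constant on every parallel line. So $f$ is a convex function of $\vartheta\cdot x$ alone, and $\phi=1\{f>0\}$ is a pooled $z$-test. This contradicts the hypothesis. ∎

### A.3 Proof of Theorem 4.1(ii) and (iii)

*Part (ii).* Condition on the pair $j<k$. Put $\zeta=\sum_l\vartheta_lw_lh_l$ and $\Delta=\vartheta_j(h_j-h_k)$. Then
$$
Z_0\sim N(\zeta/2,\,1/2),\qquad D\sim N(\Delta,\,2/w_j+2/w_k).
$$
They are independent, because $\operatorname{Cov}(Z_0,X_l)=\vartheta_l$ and $\vartheta_j=\vartheta_k$. The two pools have equal size in each stage, so the baseline cancels. Given the first stage, the final statistic is $N(Z_0+\zeta/2+\tau\chi\Delta,\ 1/2)$.

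Let $\Psi(y)=\mathbb P\big(N(y,1/2)\notin(z_1,z_2)\big)$, which has a bounded second derivative. Taylor's formula gives
$$
\beta(h)-\beta_\phi(h)=\tau\Delta\,\mathbb E[\operatorname{sgn}D]\;G(\zeta)+O(\tau^2\Delta^2),\qquad G(\zeta)=\mathbb E\big[g(Z_0)\Psi'(Z_0+\zeta/2)\big].
$$
Under the fixed design, $Z_0$ given $Z_\vartheta=z$ is $N(z/2,1/4)$. With $\varphi$ the standard normal density, it follows that
$$
G(\zeta)=\varphi(z_2-\zeta)\,\mathbb Eg\big(N(z_2/2,1/4)\big)-\varphi(z_1-\zeta)\,\mathbb Eg\big(N(z_1/2,1/4)\big),
$$
where a term with an infinite endpoint is omitted. The first expectation is positive and the second is negative, so $G>0$.

On $\|h\|\le R$, the function $G$ is bounded away from zero, and $\Delta\,\mathbb E\operatorname{sgn}D\ge c_1\Delta^2$ for some $c_1>0$. For small $\tau$, the gain is thus at least $c_2\tau\Delta^2$ with $c_2>0$, and it is zero at $h=0$. Averaging over the pair proves (ii).

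*Part (iii).* On the line of Lemma 2.1, the strategy is equivalent to a test $\psi(Z)$ with $Z\sim N(\delta,1)$, and $\phi=1\{Z\notin(z_1,z_2)\}$. The power difference is at most zero at $\delta=0$ and nonnegative on a punctured neighborhood. Its value and first derivative at zero therefore vanish, and its second derivative is nonnegative.

Consequently $\mathbb E_0[(\psi-\phi)q(Z)]\ge0$ for every polynomial $q$ of degree at most two whose $Z^2$ coefficient is nonnegative. Choose such a $q$ that is negative inside the interval and positive outside it. Then $(\psi-\phi)q\le0$, so $\psi=\phi$ almost everywhere.

For $K=2$, these lines contain all parameter values. Together with (i) and (ii), this gives the last assertion of the theorem. ∎

### A.4 Proof of Theorem 4.2

We extend the argument of Birnbaum and Stein [4, 5] to adaptive allocation. Draw in advance a table of $n$ outcomes for each arm, and let each procedure read each arm's outcomes in order. Let $E$ be the event that the strategy accepts, and $F$ the event that $\phi$ accepts. Let $nt_j$ be the strategy's final counts, and put $U_j=n^{-1/2}\sum_{A_i=j}Y_i$.

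For $\mu=h/\sqrt n$ with any $h\in\mathbb R^K$,
$$
\mathbb P_h(E)=\mathbb E_0\Big[1_E\exp\Big(h\cdot U-\tfrac12\sum_jt_jh_j^2\Big)\Big],\qquad
\mathbb P_h(F)\le\exp\big(a(h)-\tfrac12h^\top I_wh\big),\tag{6}
$$
where $a(h)=\max_{x\in\mathcal A}h\cdot x$. By hypothesis, $\mathbb P_h(E)\le\mathbb P_h(F)$ for all nonconstant $h$.

Suppose $\mathbb P_0(E,\,t=t^*)>0$ for some $t^*\ne w$. Since $|t^*|_1\le1$, some $j$ has $t_j^*<w_j\le1/2$. For $h=e_j-t_j^*\mathbf 1$,
$$
\sum_kt^*_kh_k^2\le t_j^*(1-t_j^*)<w_j(1-w_j)=h^\top I_wh .
$$
Restrict the expectation in (6) to a part of $E\cap\{t=t^*\}$ that has positive probability and on which $U$ is bounded. This shows that $\mathbb P_{rh}(E)>\mathbb P_{rh}(F)$ for large $r$, a contradiction. Hence $t=w$ almost surely on $E$, and on this event both procedures read the same data.

For $w\cdot h=0$, (6) now gives $\mathbb E_0[1_Ee^{rh\cdot S}]\le e^{ra(h)}$ for all $r>0$. Thus $h\cdot S\le a(h)$ almost surely on $E$. Using a countable dense set of such $h$, we obtain $S\in\mathcal A$, so $E\subset F$ almost surely.

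The size condition gives $\mathbb P_0(E)\ge\mathbb P_0(F)$, so $E=F$ almost surely. All laws of the table are mutually absolutely continuous, so this holds under every parameter. ∎

### A.5 Proof of Theorem 4.3

With $N$ subjects, the balanced $\chi^2$ test observes $Z\sim N(\theta,\mathrm{Id})$ on $H$, where $\theta=\sqrt{N/K}\,(\mu-\bar\mu\mathbf 1)$, and accepts when $|Z|\le c$. Write $\rho=|\theta|$, which equals $\|h\|$ when $N=n$. Its acceptance probability $q_0(\rho)$ satisfies
$$
e^{\rho^2/2}q_0(\rho)=\mathbb E_0\big[\cosh(\theta\cdot Z);\ |Z|\le c\big].\tag{7}
$$
The right side is nondecreasing in $\rho$ and lies between $1-\alpha$ and $(1-\alpha)e^{c\rho}$.

**Upper bound.** Let a strategy of size at most $\alpha$ use at most $(1-\eta)n$ subjects. Draw $h$ uniformly from the sphere $\|h\|=R$ in $H$, so that $\mathbb Eh=0$ and $\mathbb Eh_j^2=R^2$. Jensen's inequality in the first formula of (6) shows that the average acceptance probability is at least $(1-\alpha)e^{-(1-\eta)R^2/2}$. By (7), matching the power of the $\chi^2$ test forces $\eta R^2/2\le cR$.

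**Lower bound.** Let $q_1(\rho)$ be the acceptance probability of Algorithm 2 with the same $N$.

**Lemma A.1.** *For odd $K\ge3$, there are $\kappa_0,c_0>0$, depending only on $K$ and $\alpha$, such that*
$$
q_1(\rho)\le e^{-c_0\epsilon\rho^2}q_0(\rho)\qquad\text{whenever }\epsilon\max(1,\rho)\le\kappa_0 .
$$

*Proof.* The positive constants $C,c_1,c_2,\dots$ depend only on $K$ and $\alpha$, and are valid for all sufficiently small $\kappa_0$. We may assume $\rho>0$. Put
$$
b=\epsilon\rho\le\kappa_0\min(\rho,1),\qquad r=|Z_0|,\qquad \omega=u\cdot\theta/\rho .
$$
Here $Z_0\sim N((1-\epsilon)\theta,(1-\epsilon)\mathrm{Id})$, and $\xi\sim N(\gamma b\omega,\epsilon)$ given $Z_0$.

Let $\Psi(y)$ be the probability that a $N(ye,\epsilon\,\mathrm{Id})$ vector, with $e$ a unit vector, has length at most $c$. It decreases to zero on $[0,\infty)$. Given $Z_0$, the two tests accept with probabilities $\Psi(r_0)$ and $\Psi(r_1)$, where $r_0=|Z_0+\epsilon\theta|$ and $r_1=|r+\gamma b\omega|$. Thus
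$$
q_i=\int G_i(y)\,\Pi(dy),\qquad G_i(y)=\mathbb P(r_i\le y),\qquad \Pi(dy)=-\Psi'(y)\,dy .
$$

*Step 1: $y\in[c/2,2c]$.* Let $\nu$ be the law of one coordinate of a uniform unit vector in $H$. The law of $(r,\omega)$ is proportional to $k(r,\omega)\,dr\,\nu(d\omega)$, where
$$
k(r,\omega)=r^{d-1}\exp\Big(-\frac{r^2}{2(1-\epsilon)}+\rho r\omega\Big).
$$
For small $b$, we have $\{r_i\le y\}=\{r\le y_i(\omega)\}$, with
$$
y_0=-b\omega+\sqrt{y^2-b^2(1-\omega^2)},\qquad y_1=y-\gamma b\omega .
$$
For $\lambda\in[0,1]$, define
$$
y_\lambda=(1-\lambda)y_0+\lambda y_1,\qquad k_\lambda(\omega)=k(y_\lambda(\omega),\omega),\qquad M=\int k_\lambda\,d\nu,\qquad g(\lambda)=\iint_0^{y_\lambda}k\,dr\,d\nu .
$$
Since $y_0-y_1\ge(\gamma-1)b\omega-b^2/y$,
$$
-g'(\lambda)\ge(\gamma-1)b\int\omega k_\lambda\,d\nu-Cb^2M .\tag{8}
$$
Uniformly in $\omega$, we have $y_\lambda=y+O(b)$ and $\partial_\omega y_\lambda=O(b)$. Hence
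$$
\partial_\omega\log k_\lambda\ge\rho(y-Cb)-Cb\ge c\rho/4 .\tag{9}
$$
So $k_\lambda e^{-c\rho\omega/4}$ is nondecreasing. The mean of $\omega$ under $k_\lambda\,d\nu/M$ is therefore at least its mean under the normalized tilt $e^{c\rho\omega/4}d\nu$, which is at least $c_1\min(\rho,1)$. For small $\kappa_0$, (8) gives
$$
-g'(\lambda)\ge c_2\,b\min(\rho,1)\,M .
$$

We next show that $g(\lambda)\le CM/\max(\rho,1)$. For $\omega\ge1/4$, the inner integral defining $g$ is at most
$$
C\int_0^{y_\lambda}e^{\rho r\omega}dr\le Ck_\lambda(\omega)/\max(\rho,1).
$$
For $\omega<1/4$, it is at most $Ck_\lambda(1/4)$. By (9) and $\nu([1/2,1])>0$,
$$
k_\lambda(1/4)\le e^{-c\rho/16}k_\lambda(1/2)\le Ce^{-c\rho/16}M .
$$
This proves the bound on $g$. It follows that $-g'/g\ge c_3b\rho=c_3\epsilon\rho^2$, and integrating over $\lambda$ gives
$$
G_1(y)\le e^{-c_3\epsilon\rho^2}G_0(y),\qquad y\in[c/2,2c].\tag{10}
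$$

*Step 2: the remaining $y$.* Let $\mathcal O=[0,\infty)\setminus[c/2,2c]$. Gaussian tail bounds give
$$
\Pi([0,c/2])\le1-\Psi(c/2)\le Ce^{-c_4/\epsilon},\qquad \Pi([y,\infty))\le e^{-(y-c)^2/(2\epsilon)}\quad(y\ge c).
$$
Since $\rho\le\kappa_0/\epsilon$, it follows that $\int_{\mathcal O}e^{\rho y}\,\Pi(dy)\le Ce^{-c_5/\epsilon}$.

Suppose first that $\rho\ge1$. Bounding the likelihood ratio of $Z_0$ on $\{r\le y+\gamma b\}$ gives
$$
G_1(y)\le\exp\big(-(1-\epsilon)\rho^2/2+\rho y+\gamma b\rho\big)\le\exp\big(-\rho^2/2+\rho y+2\kappa_0^2/\epsilon\big).
$$
By (7), $\int_{\mathcal O}G_1\,d\Pi\le Ce^{-c_6/\epsilon}q_0$.

Now suppose that $\rho\le1$. Let $G_*$ be the distribution function of $r$ under $\theta=0$, and let $p_*$ be its density. The function $G_0(y)$ is even in $\theta$ and has bounded second derivatives, so $G_0\ge G_*-C\rho^2$. Also,
$$
G_1(y)\le\int F(\rho\omega)\,\nu(d\omega),\qquad F(x)=\int_0^{(y-\gamma\epsilon x)^+}e^{rx}p_*(r)\,dr .
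$$
Because $d\ge2$, the derivative of $F$ is Lipschitz on $[-1,1]$, uniformly in $y$ and $\epsilon$. As $\nu$ is symmetric, $G_1\le F(0)+C\rho^2=G_*+C\rho^2$. Thus $G_1\le G_0+C\rho^2$ for all $y$. In this range, $q_0$ is bounded away from zero by (7).

*Step 3: conclusion.* Put $x=c_3\epsilon\rho^2$. In both ranges of $\rho$, (10) and Step 2 give
$$
q_1/q_0\le e^{-x}+Ce^{-c_7/\epsilon}\min(\rho^2,1).
$$
Since $x\le c_3\kappa_0^2/\epsilon$ and $\epsilon\le\kappa_0$, the last term is at most $(x/2)e^{-x}$ once $\kappa_0$ is small. Finally, $(x/2)e^{-x}\le e^{-x/2}-e^{-x}$. The lemma follows with $c_0=c_3/2$. ∎

To finish the proof of the theorem, shrink $\kappa_0$ so that $c_0\kappa_0<1/2$. Take $\epsilon=\kappa_0/R$, $\eta=c_0\epsilon$ and $N=(1-\eta)n$. For $0<\rho=\|h\|\le R$, Lemma A.1 and the monotonicity in (7) give
$$
q_1\big(\sqrt{1-\eta}\,\rho\big)\le e^{-c_0\epsilon(1-\eta)\rho^2}\,e^{\eta\rho^2/2}\,q_0(\rho)<q_0(\rho).
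$$
The size is exactly $\alpha$, and rounding costs at most $2K$ subjects. Hence $\eta^*(R)\ge\kappa_1/R$ with $\kappa_1=c_0\kappa_0$. ∎

### A.6 Proofs of the corollaries

*Corollary 5.1.* For $K\ge3$, Dunnett's acceptance region is not a slab or a half-space, so Theorem 4.1(i) applies. The resulting $\Delta=\beta-\beta_\phi$ has zero value and gradient at the origin. Thus $|\Delta(h)|\le C\min(\|h\|^2,1)$ on all of $H$.

The power $\beta_\phi$ has a positive partial derivative in each difference $h_j-h_1$. On the one-sided null, these differences are nonpositive, and one of them is at most $-c_1\|h\|$. Therefore $\beta_\phi(h)\le\alpha-c_2\min(\|h\|,1)$ there.

Use the new strategy with probability $\min(c_2/C,1)$, and Dunnett's procedure otherwise. This mixture has level $\alpha$ on the whole null and strictly higher power at every alternative with $\|h\|\le R$. ∎

*Corollary 5.2.* Apply Theorem 4.1(i) to the $\chi^2$ test on design $w$. Symmetrize the strategy by multiplying all outcomes by one random sign, so that $\beta$ is even. Spend half of the saved subjects in the first stage on an independent estimate $\hat\sigma$, and apply the strategy to $Y_i/\hat\sigma$. The resulting power $\beta_n(h)$ is even and does not depend on $m$ or $\sigma$.

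Given $\hat\sigma$, the power is a finite sum of expectations of fixed bounded functions of nondegenerate Gaussian vectors. Their covariances, and the linear maps giving their means in terms of $h$, converge to the original ones as $\hat\sigma/\sigma\to1$. For any value of $\hat\sigma$, the first two derivatives in $h$ are bounded, since the table in A.4 has bounded Fisher information for $h$. Hence $\beta_n\to\beta$ in $C^2$ on $\|h\|\le R$. In the same way, the power $\beta_{F,n}$ of the $F$-test tends to $\beta_\phi$ in $C^2$.

Override the decision with a probability tending to zero, so that the size becomes exactly $\alpha$. Then $\beta_n-\beta_{F,n}$ has zero value and gradient at the origin. Moreover, $\mathcal R(\beta_n-\beta_{F,n})$ converges uniformly to $\mathcal R(\beta-\beta_\phi)$, which is positive on $\mathbb D$. Strict dominance follows for large $n$. ∎

*Corollary 5.3.* Use part of the saving to estimate $\sigma$ consistently. Use another part to enlarge every batch by a fixed factor $1+\eta'$. For a batch of nominal fraction $\tau$, supply the strategy with $\sqrt n\,\bar Y/\hat\sigma$ plus independent centered Gaussian noise of variance $\eta'/((1+\eta')\tau)$.

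By shift invariance, we may subtract $\sqrt n\,m/\hat\sigma$ from all inputs. For each of the finitely many final allocations, the inputs before adding noise converge jointly in distribution, by Lyapunov's central limit theorem and Slutsky's lemma. Convolution with the nondegenerate Gaussian noise turns this into convergence in total variation, and the limit is the input law of the Gaussian strategy. The rejection probability therefore tends to $\beta(h)$. ∎
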